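# FINDING THE SHELL: FROM EXPONENTIAL TO 1+ε VOLUME OVERHEAD AGAINST A FIXED NUMBER OF BOXES OR BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anomaly detector should accept most normal data and as little volume as possible. Shell-based negative sampling achieves this in high dimension when the data are clean, flat on separated boxes, and already sorted by mode. We remove these hypotheses. The data follow an arbitrary law on $\mathbb R^D$, and the benchmark is the best union of $K$ axis-parallel boxes, or of $K$ Euclidean balls, whose volumes sum to at most a given budget. The detector may lose $\varepsilon$ in coverage and need not be such a union. *Limits:* even for at most $D$ flat, separated boxes, no polynomial statistical-query algorithm comes within a factor $\exp(D^{o(1)})$ of the budget. *Constructions:* from negatives that redraw a single sensor, we learn one density that approximately dominates each product law on most of the data. *Algorithms:* for fixed $K$ and $\varepsilon$, we come within a factor $1+\varepsilon$ of the budget in time polynomial in $D$, for both boxes and balls. The best previous factor we know of, for a single ball, is $\exp(\tilde O(\sqrt D))$. For boxes the time is quasi-polynomial in all parameters. When $K$ and $1/\varepsilon$ are polynomial in $D$, polynomial time gives $\exp(O(D^\gamma))$ for every fixed $\gamma>0$.

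## 1 INTRODUCTION

A machine has several ways of being healthy. An aircraft taxis, climbs and cruises, and its logs say neither which regime a row belongs to nor whether a fault was already present. A detector trained on these logs must enclose the regimes tightly, because surplus volume in its acceptance region is where faults go unnoticed.

Negative sampling learns such a region by contrasting telemetry with synthetic points (Sipple, 2020). Anonymous (2026) shows that uniform negatives almost never approach a box-shaped mode in high dimension, and repairs this by drawing them from a shell around each mode. That repair needs the modes first. Its guarantee assumes a correct partition of clean, flat, separated data, and its authors single out the partition, supplied by $k$-means, as the main caveat. Without these hypotheses we face the minimum-volume set problem, which is statistically easy and computationally poorly understood. Can an efficient learner find the shells by itself, and how much volume must it waste?

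We answer both questions for boxes and balls. Our contributions:

- **Limits** (§3). In the range of Theorem 3.1, a statistical-query algorithm needs complexity $D^{\Omega(n)}$ to beat the volume factor $\exp(K^{1/n})$ against $K$ boxes.
- **Constructions** (§4). For any data law on a finite product space, we learn a law $Q$ such that each product law exceeds $e^gQ$ on at most about a $(Cn/g)^n$ fraction of the data. The running time has exponent $O(n)$, and the tail bound does not involve $D$ (Theorem 4.1).
- **Algorithms** (§5). For arbitrary data and coverage loss $\varepsilon$, a level set of $Q$ has volume factor $\exp(Cn(K/\varepsilon)^{1/n})$ against boxes, with an extra $\sqrt D$ against balls (Theorem 5.1). A convex fit lowers the factor to $1+\varepsilon$, in polynomial time for fixed $K$ and $\varepsilon$ (Theorem 5.2).

## 2 BACKGROUND AND RELATED WORK

**Definition 2.1** (Competitive detection). Let $P$ be any law on $\mathbb R^D$, $D\ge2$, seen through independent samples. Fix $K\ge1$, $\varepsilon\in(0,1/4]$ and a budget $v>0$. A set $S$ has *factor $\Gamma$ against $K$ boxes* if
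$$\operatorname{vol}(S)\le\Gamma v\qquad\text{and}\qquad P(S)\ \ge\ P(C_1\cup\dots\cup C_K)-\varepsilon$$
for all compact axis-parallel boxes with $\sum_k\operatorname{vol}(C_k)\le v$. The definition for balls is the same.

For disjoint modes, the sum is the volume of the union. The factor refers to volume itself, not to its $D$-th root. Running times count samples and operations on real numbers, including elementary functions, and also bound the cost of testing membership in $S$. The letters $C,c$ denote positive absolute constants.

The statistics of minimum-volume sets is classical (Polonik, 1997; Scott & Nowak, 2006), as is the reduction to classification against a reference measure (Steinwart et al., 2005). The closest computational work is Gao et al. (2025). For arbitrary $P$ they compete with the best ball within $\exp(\tilde O(\sqrt D))$ in polynomial time, improving the factor $\exp(\tilde O(D/\log D))$ given by coresets (Bădoiu et al., 2002). They output an ellipsoid, and prove hardness for algorithms that must output a ball. De et al. (2015) learn the *uniform* law on a union of $K$ subcubes in time $D^{O(\log(K/\varepsilon))}$. Our plan of enclosing the data loosely and then refining follows theirs.

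Several tools are borrowed. The training loop is boosting until no test in a family succeeds (Trevisan et al., 2009; Hébert-Johnson et al., 2018), applied one coordinate at a time as in Alvarez-Melis et al. (2022). Truncated likelihood ratios are controlled by Hellinger distance as in Wong & Shen (1995). The last step descends from polynomial regression with threshold rounding (Kalai et al., 2008) and from sum-of-squares models (Marteau-Ferey et al., 2020). A candidate list followed by such a fit is also used for Gaussian mixtures in arXiv:2612.38154. Trade-offs of the form $K^{1/n}$ occur in list-decodable mean estimation (Diakonikolas et al., 2018), where the inliers are assumed to have good moments. Here the data have no such property. Training creates it in the prediction residuals.

## 3 THE LIMITS OF DETECTION WITHOUT A PARTITION

A statistical query of tolerance $\tau$ submits a function $f$ with $|f|\le1$ and receives $\mathbb E_Pf$ to within $\tau$ (Kearns, 1998). The following bound adapts the parity obstruction of Blum et al. (1994) to volume.

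**Theorem 3.1** (The price of an unknown partition). *Let $n\ge2$, let $p$ be a prime with $3n+1<p\le D^{1/10}$, and put $K=p^n$ and $v=p^{n+1-p}$. Consider any algorithm making at most $D^{n/12}$ queries of tolerance $D^{-n/12}$. There are $K$ boxes in $[0,1]^D$, of total volume $v$ and pairwise $\ell_\infty$ distance at least $1/p$, and a valid oracle for their uniform law $P$, such that with probability at least $0.9$ the output satisfies*
$$P(S)<\tfrac12\qquad\text{or}\qquad\operatorname{vol}(S)\ge\exp(K^{1/n})\,v.$$

Take $n$ to be a large constant and $p\in[D^{1/n}/2,D^{1/n}]$. This rules out the factor $\exp(D^{o(1)})$ for $K\le D$ with polynomially many queries of inverse-polynomial tolerance. If the partition were known, bounding boxes would solve these instances.

## 4 THREE BUILDING BLOCKS

The first two blocks work on $[b]^D$, $b\ge2$. A *sequential model* is a law $Q(x)=\prod_iq_i(x_i\mid x_{<i})$ with explicitly computable, positive conditionals. We write $q_i(a)$ when the prefix is understood. For product laws $R=\bigotimes r_i$ and $W=\bigotimes w_i$, put
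$$H(R,W)=\sum_i\|\sqrt{r_i}-\sqrt{w_i}\|_2^2\le2D.$$

**(B1) Single-sensor negatives.** Given a positive $x\sim P$ and a position $i$, draw $a\sim q_i(\cdot\mid x_{<i})$. The prefix $(x_{<i},a)$ is a negative. A function $f$ of the first $i$ coordinates has *advantage*
$$\mathbb Ef(x_{\le i})-\mathbb Ef(x_{<i},a).$$
These negatives are ancillary in the sense of Anonymous (2026). Their value is computational: any test that detects them raises the likelihood of $Q$.

**(B2) Anchored discriminators.** Fix an order $n\ge1$. For a large absolute constant $C_*$, set
$$\eta=(nDb)^{-C_*n},\qquad\lambda=\eta^2/32,\qquad\Lambda=2+\log(b/\lambda),\qquad L=(D+1)b.$$
Let $\ell(t)=\max(\log t,-2)$. For each position $j$, symbol $a$ and level $\rho\in\{0,1/L,\dots,1\}$, define two *features*:
$$\varphi_{j,a,\rho}=\big(\mathbf 1\{x_j=a\}-q_j(a)\big)\,\ell\big(\rho/q_j(a)\big),\qquad\psi_{j,a,\rho}=\big(\sqrt\rho-\sqrt{q_j(a)}\big)^2.$$
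A positive $x'$ defines an *anchor*, the product law $W=\bigotimes_jq_j(\cdot\mid x'_{<j})$. For an anchor $W$ and a power of two $V\in[1,2D\Lambda]$, the *gate* at position $i$ is
$$I_i=\mathbf 1\Big\{\sum_{j\le i}\|\sqrt{q_j}-\sqrt{w_j}\|_2^2\le4V\Big\}.$$
It depends only on $x_{<i}$. A *discriminator* at position $i$ is $\Lambda^{-2n}I_i$ times a product of at most $2n$ features with $j\le i$.

**Algorithm 1** (Training the generator). Start from the uniform $Q$ and repeat:

1. Draw $\operatorname{poly}(nDb/\delta)$ fresh positives and let $\mathcal L$ be their anchors.
2. Using fresh positives and their negatives, estimate the advantage of every discriminator to within $\eta/4$.
3. If every estimate is at most $3\eta/4$ in absolute value, return $Q$ and $\mathcal L$.
4. Otherwise take a violating $f$, at position $i$, with its sign chosen to make the estimate positive. Multiply $q_i(a\mid x_{<i})$ by $e^{\eta f(x_{<i},a)/2}$, normalize, and mix with the uniform law at weight $\lambda$. Keep all other conditionals as the same functions of their prefixes.

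**Theorem 4.1** (One generator against every product law). *Let $P$ be any law on $[b]^D$ and $\delta\in(0,1/2)$. With probability $1-\delta$, Algorithm 1 stops in time $(nDb)^{O(n)}\delta^{-O(1)}$ and the following hold for all product laws $R$ and all $g\ge C_0n$. Here $C_0$ is an absolute constant and $\beta(g)=(C_0n/g)^n+\delta$.*

*(a) (Domination.) $P(R\ge e^gQ)\le\beta(g)$.*

*(b) (Location.) If $P(R\ge e^{-g}Q)>\beta(g)$, then some $W\in\mathcal L$ has $H(R,W)\le14g$.*

If $P$ were equal to $Q$, the centered log-likelihood ratio of $R$ to $Q$ would be a martingale. The discriminators enforce the moment bounds of a martingale under $P$, although $P$ and $Q$ may be far apart. The gate keeps data far from $R$ out of those moments, and this is what removes $D$ from the bound.

**(B3) A squared fit.** By part (b), a mode is either mostly covered by a very small set or close to a known anchor. Near an anchor, a convex program finishes the job.

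**Lemma 4.2** (Squared fit). *We are given a finite family $\mathcal B$ of sets of volume at most $v_0$, a budget $v_1$, and function spaces with $L^2(\mathbb R^D)$-orthonormal bases of total size $N$. With $\operatorname{poly}(N,|\mathcal B|,1/\varepsilon)$ samples, operations and evaluations, one finds a set $S$ such that, with probability $0.95$,*
$$\operatorname{vol}(S)\le v_0+(1+2\varepsilon)v_1,\qquad P(S)\ge P\Big(S_0\cup\bigcup_k\{|u_k|\ge1\}\Big)-4\varepsilon.$$
*This holds for every $S_0\in\mathcal B$ and all functions $u_k$, each in one of the spaces, with $\sum_k\|u_k\|_2^2\le v_1$.*

## 5 THE DETECTOR LADDER

Both rungs apply to every law $P$ and succeed with probability at least $0.9$. The first discretizes the sensors and thresholds $Q$.

**Theorem 5.1** (Level-set rung). *For every integer $n\ge1$, in time $(nDK/\varepsilon)^{O(n)}$ one finds a set with factor*
$$\exp\big(Cn(K/\varepsilon)^{1/n}\big)$$
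*against $K$ boxes. Against $K$ balls the same holds with the factor multiplied by $\sqrt D$.*

If $K/\varepsilon\le D^A$, then $n=\lceil2A/\gamma\rceil$ gives the factor $\exp(O(D^\gamma))$ in polynomial time for fixed $A,\gamma>0$. The dependence on $K^{1/n}$ has the same form as in Theorem 3.1. The second rung adds (B3).

**Theorem 5.2** (Fitted rung). *One finds a set with factor $1+\varepsilon$:*

*(i) against $K$ boxes, in time $(DK/\varepsilon)^{O(\log(K/\varepsilon))}$;*

*(ii) against $K$ balls, in time $D^{O(1)}$ for every fixed $K$ and $\varepsilon$.*

For flat modes this recovers the normal region from both sides, with no partition or separation.

**Corollary 5.3** (Recovery under contamination). *Let $\mathcal N$ be a union of $K$ boxes with disjoint interiors and given total volume $v$. Let $P=(1-\alpha)P_0+\alpha P_1$, where $\alpha\le1/2$, $P_1$ is arbitrary, and $P_0$ is supported on $\mathcal N$ with density at least $1/(\kappa v)$ there. The set of Theorem 5.2(i) satisfies*
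$$\operatorname{vol}(S\triangle\mathcal N)\le\big(\varepsilon+4\kappa(\alpha+\varepsilon)\big)v.$$

## 6 CONCLUSIONS AND FUTURE WORK

Against a fixed number of boxes or balls, minimum-volume detection has a polynomial-time approximation scheme with no assumption on the data. Against polynomially many boxes, polynomial time reaches $\exp(O(D^\gamma))$ for each fixed $\gamma>0$, and polynomial statistical-query algorithms cannot reach $\exp(D^{o(1)})$.

**Limitations.** The exponents are large, and we report no experiments. Overlapping modes are charged the sum of their volumes. Theorem 3.1 concerns statistical queries, whereas Algorithm 1 also uses individual samples as anchors, so it is evidence of optimality and not a proof for all algorithms. We do not treat rotated boxes or general ellipsoids, where one anchor no longer reveals all the parameters. General convex modes need superpolynomially many samples for this accuracy (Goyal & Rademacher, 2009).

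## A PROOFS FOR SECTION 3

*Proof of Theorem 3.1.* Let $\mathcal C$ consist of the vectors $(h(1),\dots,h(p-1))$, where $h$ is a polynomial over $\mathbb F_p$ of degree at most $n$ with $h(0)=0$. There are $p^n$ of them. By interpolation, any $n$ coordinates of a random codeword are uniform, so nonzero vectors of $\mathcal C^\perp$ have weight greater than $n$.

Identify the symbol $a\in\{0,\dots,p-1\}$ with $[a/p,(a+1)/p]$. Choose a uniformly random injection $J:[p-1]\to[D]$. Each codeword defines a box by restricting the coordinates in the image of $J$. The total volume is $v$. The difference of two distinct polynomials is nonconstant, so it lies in $\{0,\pm1\}$ at no more than $3n<p-1$ points. Hence the boxes are $1/p$-separated. Let $P_J$ be their uniform law, and $U$ the uniform law on $[0,1]^D$.

As a function of the symbols, the density of $P_J$ is the sum of the characters indexed by $Jy$, $y\in\mathcal C^\perp$. Here $Jy\in\mathbb F_p^D$ is $y$ placed along $J$. For $|f|\le1$, let $\hat f$ be the Fourier transform of its cell averages, so that $\sum|\hat f|^2\le1$. If $y$ has weight $t$, then $Jy$ takes each value with probability at most $\binom Dt^{-1}\le(p/D)^t$. Thus $\mathbb E_J|\hat f(Jy)|\le(p/D)^{t/2}$. There are at most $p^{2t}$ such $y$, so
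$$\mathbb E_J\big|\mathbb E_{P_J}f-\mathbb E_Uf\big|\le\sum_{t>n}(p^5/D)^{t/2}\le D^{-n/4}.$$

Run the algorithm with exact answers for $U$. Its queries and output $S$ are independent of $J$. Apply Markov's inequality to each query and to $\mathbf 1_S$. With probability at least $1-2D^{-n/12}\ge0.9$, all answers are valid for $P_J$ and $P_J(S)\le\operatorname{vol}(S)+0.02$. Here we used $p\ge11$. Fix a $J$ achieving this probability, and let the oracle answer as for $U$ whenever that is valid. On this event, $P_J(S)\ge1/2$ implies
$$\operatorname{vol}(S)/v\ge0.48\,p^{2(p-1)/3}\ge e^p.\qquad\square$$

## B PROOFS FOR SECTION 4

### B.1 Termination

Every conditional is at least $\lambda/b$. Thus features are bounded by $\Lambda$ and discriminators by $1$.

When the estimates are accurate, the chosen $f$ has advantage at least $\eta/2$. Hoeffding's lemma gives $\log\mathbb E_qe^{sf}\le s\mathbb E_qf+s^2/2$. With $s=\eta/2$, the multiplicative step therefore raises $\mathbb E_P\log Q$ by at least $\eta^2/8$. Mixing loses at most $2\lambda=\eta^2/16$. Since $\mathbb E_P\log Q$ starts at $-D\log b$ and is never positive, there are at most $16\eta^{-2}D\log b$ updates. We stop the algorithm after that many in any case.

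An update appends $\operatorname{poly}(nDb)$ operations to the program that computes all the conditionals along $x$, because the new operations read values already computed. Each round has $(nDb)^{O(n)}\delta^{-O(1)}$ discriminators. Hoeffding's inequality makes all estimates accurate, with probability $1-\delta/2$, within the stated time. At termination every advantage is at most $\eta$ in absolute value.

### B.2 Moments from discriminators

**Lemma B.1** (One sensor). *Let $q>0$ and $r$ be probability vectors, $h=\|\sqrt r-\sqrt q\|_2^2$, and $t=r(a)/q(a)$ with $a\sim q$. Put $\xi=\ell(t)-\mathbb E\ell(t)$. Then $\mathbb E\ell(t)\le-h$ and $\mathbb E\,\xi^2e^{|\xi|/2}\le C_1h$.*

*Proof.* We have $\ell(t)\le2(\sqrt t-1)$, and the right side has mean $-h$. Inspecting $t\to0,1,\infty$ shows that $\ell(t)^2e^{|\ell(t)|/2}\le C(\sqrt t-1)^2$, whose mean is $Ch$. So $m=\mathbb E\ell(t)\in[-2,0]$ satisfies $m^2\le Ch$. Also $\mathbb Ee^{|\ell(t)|/2}\le e+\mathbb E\sqrt t\le4$. Conclude from $\xi^2e^{|\xi|/2}\le2e(\ell^2+m^2)e^{|\ell|/2}$. □

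**Lemma B.2** (A polynomial potential). *Let $G(m,s)=(m^2+s)^n$. If $s\ge16n^2$, $\mathbb E\xi=0$ and $\mathbb E\,\xi^2e^{|\xi|/2}\le\sigma$, then $\mathbb EG(m+\xi,s)\le G(m,s+2n\sigma)$.*

*Proof.* We have $\partial_m^2G\le4n^2(m^2+s)^{n-1}$. For $0\le\theta\le1$,
$$\big((m+\theta\xi)^2+s\big)^{n-1}\le(m^2+s)^{n-1}(1+|\xi|/\sqrt s)^{2n}\le(m^2+s)^{n-1}e^{|\xi|/2}.$$
Taylor's formula bounds the expectation by $G(m,s)+2n^2\sigma(m^2+s)^{n-1}$, which is at most $G(m,s+2n\sigma)$. □

Call $R$ a *grid law* if it is a product law with all $r_i(a)\in\mathbb Z/L$. Along a point $x$, apply Lemma B.1 to $q_i(\cdot\mid x_{<i})$ and $r_i$, evaluating $\xi$ at $a=x_i$. This gives
$$\xi_i=\sum_a\varphi_{i,a,r_i(a)},\qquad h_i=\sum_a\psi_{i,a,r_i(a)}.$$
Put $M=\sum_i\xi_i$ and $H_R=\sum_ih_i$. Then
$$\log(R/Q)\le M-H_R.\tag{1}$$
Note that $H_R(x')=H(R,W)$ when $W$ is the anchor of $x'$.

**Lemma B.3** (Local moments). *At termination, let $R$ be a grid law, $V\ge n$ one of the scales, and $W\in\mathcal L$ an anchor with $H(R,W)\le V$. Then*
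$$\mathbb E_P\big[M^{2n}\,\mathbf 1\{H_R\le V\}\big]\le(CnV)^n.$$

*Proof.* Use the gates of $(W,V)$, which are nonincreasing in $i$. The triangle inequality gives $\sum_iI_ih_i\le9V$ at every point. Define
$$M_i=\sum_{j\le i}I_j\xi_j,\qquad s_i=16n^2+2nC_1\Big(9V-\sum_{j\le i}I_jh_j\Big),\qquad G_i=G(M_i,s_i).$$
Both $M_{i-1}$ and $s_i$ depend only on $x_{<i}$. By Lemmas B.1 and B.2, $G_i-G_{i-1}$ has nonpositive mean on the negatives at position $i$.

This difference vanishes when $I_i=0$, and all earlier gates equal $1$ when $I_i=1$. So it equals $I_i$ times a polynomial of degree at most $2n$ in the features. Expanding writes it as a combination of discriminators with total absolute coefficient at most $(Cn^2D^2b^2\Lambda^3)^n$. Since $\Lambda=O(C_*n\log(nDb))$, this total is at most $1/(D\eta)$ for large $C_*$.

Hence $\mathbb E_P(G_i-G_{i-1})\le1/D$, and $\mathbb E_PG_D\le G_0+1\le(CnV)^n$. On $\{H_R\le V\}$ the triangle inequality shows that every gate equals $1$, so $G_D\ge M^{2n}$ there. Elsewhere $G_D\ge0$. □

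### B.3 Proof of Theorem 4.1

Part (a) is trivial for $g>D\Lambda$, because $R/Q\le e^{D\Lambda}$. Part (b) is trivial for $g\ge D$. So assume $g\le D\Lambda$.

For a grid law $R$, let $V_*=\min_{W\in\mathcal L}H(R,W)$. A fresh positive falls at or below the lower $\delta$-quantile of $H_R$ with probability at least $\delta$. There are at most $(L+1)^{Db}$ grid laws. A union bound over these and over the rounds shows that, with probability $1-\delta/2$,
$$P(H_R<V_*)\le\delta\quad\text{for every grid law}.\tag{2}$$

Let $E=\{H_R\ge V_*,\ M\ge(g+H_R)/2\}$. For $x\in E$, let $V$ be the least power of two with $V\ge\max(g,H_R(x))$. Then $V\ge V_*$ and $M(x)\ge V/4$. Lemma B.3 and Markov's inequality, summed over powers of two, give
$$P(E)\le\sum_{V\ge g}\frac{(CnV)^n}{(V/4)^{2n}}\le(C_0n/g)^n.\tag{3}$$

Now let $R'$ be any product law. Since $\sum_a\lceil Db\,r'_i(a)\rceil\le L$, there is a grid law $R$ with $r_i\ge\frac D{D+1}r'_i$. Then $R'\le eR$ and $H(R,R')\le2$.

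If $R'\ge e^gQ$ at $x$, then (1) gives $M\ge H_R+g-1\ge(g+H_R)/2$. So (2) and (3) prove (a).

If $R'\ge e^{-g}Q$ at $x$, then $M\ge H_R-2g$. This is at least $(g+H_R)/2$ when $H_R\ge5g$. Thus $V_*\ge5g$ would force $P(R'\ge e^{-g}Q)\le\beta(g)$. Under the hypothesis of (b), some anchor therefore has $H(R',W)\le(\sqrt{5g}+\sqrt2)^2\le14g$. □

### B.4 Proof of Lemma 4.2

Let $\mathbf e_j(x)$ be the vector of basis functions of the $j$-th space. For matrices $A_j\succeq0$ with $\sum_j\operatorname{tr}A_j\le v_1$, and for $S_0\in\mathcal B$, put
$$F=\sum_j\mathbf e_j^\top A_j\mathbf e_j,\qquad f=\max\big(\mathbf 1_{S_0},\min(1,F)\big).$$
Then $F\ge0$ and $\int F\le v_1$. The choice $F=\sum_ku_k^2$ is feasible.

The function $f$ is the average over $\theta\in(0,1)$ of the indicator of $S_0\cup\{F\ge\theta\}$. For each $S_0$ these sets have VC dimension at most $N^2+1$. A polynomial sample therefore estimates every $\mathbb E_Pf$ to within $\varepsilon$, with probability $0.99$. For each $S_0$ the empirical mean is concave in $(A_j)$, with values in $[0,1]$. Maximize it to within $\varepsilon$ by the ellipsoid method and keep the best $S_0$. The result is within $3\varepsilon$ of the largest feasible $\mathbb E_Pf$.

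It remains to round $f$ to a set. Let $T=\lceil C\varepsilon^{-2}\log(1/\varepsilon)\rceil$. Tile space by cubes of volume $\varepsilon^2v_1/(100T)$, indexed by $z\in\mathbb Z^D$. Accept $S_0$ and the cubes hit by $T$ fresh positives. With probability $0.99$, these include every cube of mass at least $\varepsilon^2/100$.

In any other cube $z$, accept $x$ if $F(x)\ge\theta_z$. Here $\theta_z$ is the fractional part of $a_0+\langle a,z\rangle$, with $(a_0,a)$ uniform in $[0,1]^{D+1}$. These thresholds are uniform and pairwise independent. The volume they add has mean at most $v_1$ and variance at most $\varepsilon^2v_1^2/100$. The total coverage has mean at least $\mathbb E_Pf$ and variance at most $\varepsilon^2/100$. Chebyshev's inequality completes the proof. □

## C PROOFS FOR SECTION 5

Fix benchmark sets $C_1,\dots,C_K$ whose coverage is within $\varepsilon$ of the supremum. Put $\delta=\varepsilon/K$, and call Algorithm 1 with parameter $\delta/100$. We lose mass $O(\delta)$ from each $C_k$, and prove Theorem 5.2 with factor $1+O(\varepsilon)$. Dividing $\varepsilon$ by an absolute constant gives the statements.

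### C.1 Boxes

Draw $O(D\delta^{-1}\log(D/\delta))$ positives. Cut each axis into their coordinate values and the complementary open intervals. With probability $0.99$, every such interval has marginal mass at most $\delta/(2D)$. Products of these pieces are *cells*, and we run Algorithm 1 on the law of the cell $z(x)$ containing $x$.

Call a cell *regular* if its volume is finite and positive. For a law $Q$ on cells, let $\bar Q(x)=Q(z(x))/\operatorname{vol}(z(x))$ on regular cells and $0$ elsewhere, so $\int\bar Q\le1$. Always accept the Lebesgue-null set $Z$ of points with some coordinate at a cut.

Replace each $C_k$ by the union of the cells inside it. This loses mass at most $\delta$, since at most two intervals per axis straddle its endpoints. If the new $C_k$ is null, it lies in $Z$. Otherwise its uniform law induces a product law $R$ on cells, with $\bar R=1/\operatorname{vol}(C_k)\ge1/v$ on $C_k\setminus Z$.

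*Proof of Theorem 5.1 for boxes.* Take $g=C_0n\delta^{-1/n}$ and $S=Z\cup\{\bar Q\ge e^{-g}/v\}$. Its volume is at most $e^gv$. On $C_k\setminus S$ we have $R\ge e^gQ$, so this set has mass at most $2\delta$ by Theorem 4.1(a). □

**Lemma C.1** (Nearby product laws). *Let $R,W$ be product laws with $W>0$ and $H=H(R,W)$. There are product laws $R^+,R^-$ such that, for every $m\ge0$, some $T$ satisfies*
$$|T-\sqrt R|\le2^{-m}e^{11H}\sqrt{R^++R^-}$$
*everywhere, and $T/\sqrt W$ is a sum of functions of at most $m$ coordinates.*

*Proof.* Let $\Delta_i=\sqrt{r_i}-\sqrt{w_i}$. At a given cell, consider the polynomial $\Phi(\zeta)=\prod_i(\sqrt{w_i}+\zeta\Delta_i)$. Then $\Phi(1)=\sqrt R$. Let $T$ be the sum of its coefficients of degree at most $m$. It has the required form, and Cauchy's estimate gives
$$|T-\sqrt R|\le2^{-m}\max_{|\zeta|=2}|\Phi(\zeta)|.$$

For $|\zeta|=2$, put $\theta=(2+\operatorname{Re}\zeta)/4$, $s=(\sqrt{w_i}+2\Delta_i)^2$ and $t=(\sqrt{w_i}-2\Delta_i)^2$. Then
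$$|\sqrt{w_i}+\zeta\Delta_i|^2=\theta s+(1-\theta)t\le s^\theta t^{1-\theta}+(\sqrt s-\sqrt t)^2\le(s+16\Delta_i^2)^\theta(t+16\Delta_i^2)^{1-\theta}.$$
The first inequality is a reverse Young inequality (Kittaneh & Manasrah, 2011). It follows from $(1-\theta)s+\theta t\ge s^{1-\theta}t^\theta\ge2\sqrt{st}-s^\theta t^{1-\theta}$. The second uses $(\sqrt s-\sqrt t)^2\le16\Delta_i^2$ and Hölder's inequality.

Since $\langle\sqrt{w_i},\Delta_i\rangle=-\|\Delta_i\|_2^2/2$, each function $(\sqrt{w_i}\pm2\Delta_i)^2+16\Delta_i^2$ sums to at most $1+22\|\Delta_i\|_2^2$ over the alphabet. Normalize these functions to get the marginals of $R^\pm$. Multiplying over $i$ gives $|\Phi(\zeta)|^2\le e^{22H}\max(R^+,R^-)$. □

*Proof of Theorem 5.2(i).* Take $n=\lceil\log(1/\delta)\rceil$ and $g=eC_0n$, so $\beta(g)\le2\delta$. The base set $S_0=Z\cup\{\bar Q>1/(\varepsilon v)\}$ has volume at most $\varepsilon v$.

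Fix $k$ and let $A=C_k\setminus S_0$. On $A$ we have $Q\le R/\varepsilon\le e^gR$. If $P(A)\le2\delta$, discard $A$. Otherwise Theorem 4.1(b) supplies $W\in\mathcal L$ with $H(R,W)\le14g$.

Apply Lemma C.1. By Theorem 4.1(a), $R^\pm\le e^gQ\le e^{2g}R$ on all of $A$ except for mass $4\delta$. With $m=\lceil Cg\rceil$, we get $T\ge(1-\varepsilon)\sqrt R$ there. We also get $\|T\|_{\ell^2}\le1+\varepsilon$. Define
$$u_k(x)=\frac{T(z(x))}{1-\varepsilon}\sqrt{\frac{\operatorname{vol}(C_k)}{\operatorname{vol}(z(x))}}$$
on regular cells, and $u_k=0$ elsewhere. Then $u_k\ge1$ on $A$ except for mass $4\delta$, and $\|u_k\|_2^2\le(1+O(\varepsilon))\operatorname{vol}(C_k)$.

The function $u_k$ lies in the span of the functions $\sqrt{\bar W(x)}\,\mathbf 1\{z(x)_J=a\}$ with $|J|\le m$. There are $(Db)^{O(m)}$ of them. Their inner products factor over coordinates, so an orthonormal basis is computable. Apply Lemma 4.2 with $\mathcal B=\{S_0\}$, one space for each $W\in\mathcal L$, and $v_1=(1+O(\varepsilon))v$. □

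*Proof of Corollary 5.3.* We have $P(S^c)\le\alpha+\varepsilon$, so $\operatorname{vol}(\mathcal N\setminus S)\le\kappa vP_0(S^c)\le2\kappa(\alpha+\varepsilon)v$. Also $\operatorname{vol}(S\setminus\mathcal N)\le\varepsilon v+\operatorname{vol}(\mathcal N\setminus S)$. Add the two bounds. □

### C.2 Balls

Let $N_\mu$ be the Gaussian density with mean $\mu$ and identity covariance. Let $\Omega=[-10D,10D]^D$.

**Lemma C.2** (Gaussian form of Theorem 4.1). *For any law $P$ on $\mathbb R^D$, in time $(nD)^{O(n)}\delta^{-O(1)}$ one finds a list of vectors and a function $\bar Q\ge0$ with $\int\bar Q\le1$. With probability $1-\delta/100$, the following hold for all $\|\mu\|_\infty\le5D$ and $g\ge C_2n$, where $\beta'(g)=(C_2n/g)^n+\delta/100$.*

*(a) $P(\Omega\cap\{N_\mu\ge e^g\bar Q\})\le\beta'(g)$.*

*(b) If $P(\Omega\cap\{N_\mu\ge e^{-g}\bar Q\})>\beta'(g)$, the list contains $\mu'$ with $\sum_i\min(1,(\mu_i-\mu'_i)^2)\le Cg$.*

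*Proof.* Cut each axis into two rays and intervals of length $D^{-2}$ covering $[-10D,10D]$. On a cell in $\Omega$, $\log N_\mu$ varies by at most $15$. Apply Theorem 4.1 to the cell law of $N_\mu$, with $g\mp15$ in place of $g$. This gives (a), and in case (b) an anchor $W$ at $H$-distance $O(g)$.

For each anchor, choose $\mu'_i\in D^{-2}\mathbb Z\cap[-5D,5D]$ whose discretized unit Gaussian is closest to $w_i$ in Hellinger distance. For means $s,t\in[-5D,5D]$, the distance between discretized Gaussians is at most $|s-t|$, by data processing. It is at least $c\min(1,|s-t|)$, by testing a half-line ending at the cut nearest $s$. The triangle inequality gives (b). □

Discard balls of mass below $\delta$. Enlarge the others so that their volumes have the form $\delta v(1+\varepsilon)^j\le(1+\varepsilon)v$, $j\ge0$. The total is at most $(1+2\varepsilon)v$. With probability $0.99$, a sample of size $O(\delta^{-1}\log(2K))$ hits every remaining ball.

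A *frame* consists of one such sample point and one allowed radius. In a frame, move the point to the origin, rescale the radius to $\sqrt D$, and apply a uniformly random rotation. There are $\operatorname{poly}(K/\varepsilon)$ frames. Each $C_k$ has a frame in which $C_k=B(\mu,\sqrt D)$ with $|\mu|\le\sqrt D$. Write $\omega=\operatorname{vol}B(0,\sqrt D)$. By Stirling's formula,
$$N_\mu\ge(2\pi e)^{-D/2}\ge\frac c{\omega\sqrt D}\quad\text{on }C_k.\tag{4}$$

*Proof of Theorem 5.1 for balls.* In every frame, apply Lemma C.2 with $g=C_2n\delta^{-1/n}$ and accept $\{\bar Q\ge e^{-g}(2\pi e)^{-D/2}\}$. Each $C_k$ loses mass at most $2\delta$. By (4), the total volume in the original units is at most $\operatorname{poly}(K/\varepsilon)\sqrt D\,e^gv$. The inequality $\log x\le nx^{1/n}$ absorbs the polynomial. □

*Proof of Theorem 5.2(ii).* In this proof, constants in bounds involving $D$, and those written $O(1)$, may depend on $K$ and $\varepsilon$. Those in $O(\delta)$ and $O(\varepsilon)$ are absolute. If $D=O(1)$, the benchmark class has bounded VC dimension. It then suffices to enumerate all assignments of $O(1)$ samples to $K$ groups or to none, and compute smallest enclosing balls. So assume $D$ is large.

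Fix $C_k$ and its frame. With probability $1-o(1)$ the rotation gives $\|\mu\|_\infty\le\log D$. We use Lemma C.2 with $n=1$. A *guess* means enumeration over $D^{O(1)}$ possibilities. The *remaining* points are those of $C_k$ not yet accepted or discarded. If their mass falls to $4\delta$ or less, discard them and stop.

*Step 1: a rough center.* Let $\bar Q_1$ be the output of Lemma C.2. Accept $\{\bar Q_1>D/\omega\}$, which has volume at most $\omega/D$. By (4), the remaining points satisfy $\bar Q_1\le D^2N_\mu$.

Guess the vector $\mu'$ given by part (b) with $g=2\log D$, and clip its coordinates to $[-\log D,\log D]$. Then $\Delta=\mu-\mu'$ has $|\Delta|^2=O(\log^3D)$. Apply part (a) at $\mu\pm\Delta$ with $g=\log D$. After discarding mass $2\delta$,
$$\exp\big(\pm\langle\Delta,x-\mu\rangle-|\Delta|^2/2\big)=N_{\mu\pm\Delta}(x)/N_\mu(x)\le D^3.$$
Put $z=x-\mu'$. Accept $\{|z|^2\le D-2\log D\}$, which has volume at most $\omega/D$. The remaining points satisfy
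$$|\langle\Delta,z\rangle|=O(\log^3D),\qquad\big||z|^2-D\big|=O(\log^3D).\tag{5}$$

*Step 2: a center at bounded distance.* The factor $\sqrt D$ in (4) comes from the radial spread of a Gaussian. We remove it by redrawing the radius. Let $y=\chi z/|z|$, where $\chi$ is an independent copy of the length of a standard Gaussian vector (use any fixed direction if $z=0$). Apply Lemma C.2 to the law of $y$, obtaining $\bar Q_2$. For a unit vector $\theta$, set
$$A(\theta)=\mathbb E_\chi\frac{\bar Q_2(\chi\theta)}{N_0(\chi\theta)}=|\mathbb S^{D-1}|\int_0^\infty\bar Q_2(s\theta)s^{D-1}\,ds.$$
Its spherical mean is at most $1$. It is computable because a ray crosses $O(D^4)$ cells.

Let $U(z)=(|z|^2/D)^{D/2}$ and accept $\{U(z)\le\delta A(z/|z|)\}$. By polar coordinates this set has volume at most $\delta\omega$. On $C_k$ we have $|z-\Delta|^2\le D$, and so
$$U(z)\le e^{(|z|^2-D)/2}\le e^{\langle\Delta,z\rangle-|\Delta|^2/2}.$$

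Fix a remaining point. By Markov's inequality, concentration of $\chi$, and (5), the following both hold with probability at least $1-\delta-o(1)$ over $\chi$:
$$y=(1+O(D^{-1/3}))z,\qquad\frac{\bar Q_2(y)}{N_0(y)}\le\frac{U(z)}{\delta^2}\le\frac2{\delta^2}\,\frac{N_\Delta(y)}{N_0(y)}.\tag{6}$$
Choose a constant $g$ with $e^g\ge2/\delta^2$ and $\beta'(g)\le2\delta$. The remaining mass exceeds $4\delta$, so part (b) applies at $\Delta$. The resulting vector differs from $\Delta$ by more than $1$ in only $O(1)$ coordinates. Guess the vector, those coordinates, and integer corrections to them. This yields $\Delta'$ such that $\zeta=\Delta-\Delta'$ has $|\zeta|=O(1)$.

Part (a) at $\Delta\pm\zeta$, together with (6), gives $|\langle\zeta,y-\Delta\rangle|=O(1)$ for remaining points, outside an event of joint probability $O(\delta)$. In that case $\langle\zeta,y\rangle=O(\log^2D)$, so $\langle\zeta,y-z\rangle=o(1)$. Since $z-\Delta=x-\mu$, after discarding mass $O(\delta)$ we have
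$$|\langle\zeta,x-\mu\rangle|=O(1).$$

*Step 3: fitting inside the shell.* The center $\mu''=\mu'+\Delta'=\mu-\zeta$ is known. Put
$$t(x)=|x-\mu|^2-D,\qquad t''(x)=|x-\mu''|^2-D.$$
For a constant $B\ge2\log(1/\delta)$, the remaining points satisfy $t\le0$ and $|t-t''|\le B$. Accept $\{t''\le-B\}$, which has volume at most $\delta\omega$. The points still remaining have $t\in[-2B,0]$. They lie in the shell $\Sigma=\{|t''|\le B\}$, whose volume is at most $e^{B/2}\omega$.

We have $t=t''-2\langle\zeta,x-\mu''\rangle+|\zeta|^2$. A coordinate of a uniform point on a sphere of radius $O(\sqrt D)$ is sub-Gaussian with bounded parameter. Hence $\mathbb Ee^{t^2/B'}\le2$ under the uniform law on $\Sigma$, for a constant $B'$.

Let $\Psi$ equal $1$ on $(-\infty,0]$ and $0$ on $[\varepsilon,\infty)$, and be linear between. We use the classical density of polynomials for Gaussian weights (see Lubinsky, 2007): for every bounded continuous $\Psi$ and all $B',\tau>0$, some polynomial $p$ satisfies
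$$|p(t)-\Psi(t)|\le\tau e^{t^2/(2B')}\quad\text{for all }t\in\mathbb R.$$
Choose $\tau$ so that $\tau e^{2B^2/B'}\le\varepsilon$ and $\tau\sqrt{2e^{B/2}}\le\varepsilon$. The degree of $p$ depends only on $K$ and $\varepsilon$. Then $u_k=\mathbf 1_\Sigma\,p(t)/(1-\varepsilon)$ is at least $1$ on the remaining points. Since $\operatorname{vol}\{t\le\varepsilon\}\le e^{\varepsilon/2}\omega$,
$$\|u_k\|_2\le\frac{e^{\varepsilon/4}+\varepsilon}{1-\varepsilon}\sqrt\omega.$$
The function $u_k$ lies in the known space of polynomials of degree at most $2\deg p$ restricted to $\Sigma$. This space has dimension $D^{O(1)}$ and explicit inner products.

*Assembly.* Return to the original units. For any guess, right or wrong, the sets accepted in Steps 1–3 have total volume at most $(2\delta+2/D)(1+\varepsilon)v$. Let $\mathcal B$ consist of the unions arising from at most $K$ guesses, the frame being part of each guess. It has $D^{O(1)}$ members, each of volume $O(\varepsilon)v$. Apply Lemma 4.2 to $\mathcal B$ and the spaces of all guessed shells, with $v_1=(1+O(\varepsilon))v$. The correct guesses lose mass $O(\delta)$ from each ball, so the output has volume $(1+O(\varepsilon))v$ and loses coverage $O(\varepsilon)$. □
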